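# Sharp Level-Set Bounds for the Penalized Generalized Fischer–Burmeister Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kum and Lim proved that the penalized generalized Fischer–Burmeister merit function on a second-order cone has bounded level sets when the underlying mapping is an $R_{01}$-function. We give a necessary and sufficient condition on every symmetric cone and for every $p>1$, and we show that the $R_{01}$-property makes the radius of the level sets grow at most linearly. Our main result concerns affine mappings on the second-order cone in $\mathbb R^n$. If all level sets are bounded, their radius at level $C$ is $O((1+C)^{3n+1})$. For $n\ge9$ the best exponent valid for all such mappings is exactly $4\lceil n/2\rceil-6$.

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra, ordered by its cone of squares, and let $F:V\to V$. The symmetric cone complementarity problem (SCCP) asks for an $x$ with
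$$x\succeq0,\qquad F(x)\succeq0,\qquad\langle x,F(x)\rangle=0.\tag{1.1}$$
On a second-order cone it is abbreviated SOCCP. One way to solve it is to minimize $\|\phi(x,F(x))\|$, where $\phi$ is a C-function, that is, a function vanishing exactly on complementary pairs. For $p>1$, the generalized Fischer–Burmeister (FB) function and its penalized version are
$$\phi_p(a,b)=a+b-(|a|^p+|b|^p)^{1/p},\qquad\psi_p(a,b)=\phi_p(a,b)+a_+b_+.\tag{1.2}$$
Put $\Psi_p(x)=\psi_p(x,F(x))$. The iterates of a descent method stay in a level set $\{x:\|\Psi_p(x)\|\le C\}$, so one wants to know when these sets are bounded and how large they are.

The growth of such merit functions on the orthant was studied by Tseng [15], and the penalty is due to Chen, Chen and Kanzow [3]. For $p=2$, Kum and Lim [8] extended its coercivity to symmetric cones. Pan et al. [13] treated $p=2$ for SOCCPs that are monotone and strictly feasible or have the Cartesian $R_{01}$-property. A coercivity condition for $\phi_p$ on second-order cones appears in [14], and Zhang and Gao [17] studied the C-function property of (1.2) on symmetric cones for integer exponents. The work closest to ours is [9, Theorem 3.10]: on a second-order cone, the level sets of $\|\Psi_p\|$ are bounded if $F$ is an $R_{01}$-function.

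We improve that theorem in two ways. Theorem 3.3 gives the exact condition on every symmetric cone, and a linear bound on the radius for $R_{01}$-functions. Theorem 3.8 determines the worst possible radius for an affine SOCCP on one cone of dimension $n\ge9$. Boundedness of the level sets alone implies
$$\|x\|\le c\,(1+\|\Psi_p(x)\|)^{N},\qquad N=\begin{cases}2n-4,&n\text{ odd},\\2n-6,&n\text{ even},\end{cases}\tag{1.3}$$
and $N$ cannot be lowered. General bounds on Łojasiewicz exponents, such as those in [10], are exponential in the dimension. We know of no earlier determination of the exponent in (1.3). The proof combines Puiseux expansions with a matrix pencil familiar from algorithms for the affine SOCCP [16].

## 2. Euclidean Jordan Algebras

Our reference is [4]. We denote the Jordan product by $xy$, the identity by $e$, and the interior of the cone of squares by $\Omega$. The inner product $\langle x,y\rangle=\operatorname{tr}(xy)$ is associative, and $\overline\Omega$ is self-dual.

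Each $x$ has a spectral decomposition $x=\sum\lambda_ic_i$ in a Jordan frame. Powers, $|x|$ and $x_\pm$ are defined through the eigenvalues, with $\lambda_\pm=\max\{\pm\lambda,0\}$. Thus $x=x_+-x_-$ and $x_+x_-=0$, and $x\mapsto x_+$ is the nonexpansive projection onto $\overline\Omega$. We have $\operatorname{tr}x\le\|e\|\|x\|$, and $\|x\|\le\operatorname{tr}x$ when $x\succeq0$.

**Lemma 2.1** (Löwner–Heinz inequality; see [7]). *For $0\le\alpha\le1$, the map $x\mapsto x^\alpha$ preserves the order on $\overline\Omega$, and $x\mapsto x^{-\alpha}$ reverses it on $\Omega$.*

**Example 2.2.** Write $x=(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}$, $n\ge2$, and let $xy=(x^Ty,\ x_0\bar y+y_0\bar x)$. Then $e=(1,0)$, and the cone of squares is the second-order cone $\mathcal K=\{x:\|\bar x\|\le x_0\}$. If $\bar x=\|\bar x\|\xi$ with $\|\xi\|=1$, then $x$ has eigenvalues $\lambda_{1,2}(x)=x_0\pm\|\bar x\|$ in the frame $\frac12(1,\pm\xi)$. We put
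$$Jx=(x_0,-\bar x),\qquad[x,y]=\bar x^T\bar y-x_0y_0,\qquad Q(x)=[x,x].$$
In this algebra we use the Euclidean norm, which changes only constants.

## 3. Main Results

We first compare $\psi_p$ with a quantity that does not involve $p$:
$$\rho(a,b)=\|a_-\|+\|b_-\|+\|a_+b_+\|.$$
Part (i) of the next lemma is Rotfel'd's trace inequality; for $\mathcal K$ it is [9, Proposition 3.6]. For related norm estimates when $p=2$, see [1].

**Lemma 3.1.** *Let $a,b\succeq0$ and $p>1$. Then*

(i) $\operatorname{tr}(a+b)^{1/p}\le\operatorname{tr}a^{1/p}+\operatorname{tr}b^{1/p}$;

(ii) $\|\phi_p(a,b)\|^2\le2\langle a,b\rangle$.

*Proof.* By continuity we may take $a,b\in\Omega$. Lemma 2.1 gives $\langle(a+b)^{1/p-1},a\rangle\le\operatorname{tr}a^{1/p}$. Adding the same inequality for $b$ proves (i).

Let $w=(a^p+b^p)^{1/p}$. Then $w\succeq a$, so $\|a\|^2\le\langle w,a\rangle$. We claim that $\langle w^{2-p},a^p\rangle\le\langle w,a\rangle$. For $p\ge2$ this follows from $w^{2-p}\preceq a^{2-p}$. For $p<2$, spectral decomposition shows that $z\mapsto\langle w^{2-z},a^z\rangle$ is a nonnegative combination of exponentials, hence convex. Its value at $2$ is at most its value at $1$, which proves the claim.

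The claim also holds for $b$, so $\|w\|^2\le\langle w,a+b\rangle$. Therefore
$$\|a+b-w\|^2\le\|a+b\|^2-\langle w,a+b\rangle\le2\langle a,b\rangle.\qquad\blacksquare$$

**Proposition 3.2.** *For all $a,b\in V$ and $p>1$,*
$$\frac{1+\rho(a,b)}{12\|e\|}\le1+\|\psi_p(a,b)\|\le2\|e\|\,(1+\rho(a,b)).$$

*Proof.* Let $w=(|a|^p+|b|^p)^{1/p}$ and $w'=(a_+^p+b_+^p)^{1/p}$. As in [9, Proposition 3.8],
$$\langle-a_-,\psi_p(a,b)\rangle=\|a_-\|^2+\langle a_-,w-b\rangle\ge\|a_-\|^2.$$
Hence $\|a_-\|$, and likewise $\|b_-\|$, is at most $\|\psi_p(a,b)\|$.

Since $w^p=(w')^p+a_-^p+b_-^p$, we have $w\succeq w'$ and $\operatorname{tr}(w-w')\le\operatorname{tr}(a_-+b_-)$. Moreover,
$$\phi_p(a,b)=\phi_p(a_+,b_+)-(a_-+b_-+w-w').$$
Lemma 3.1(ii) and the inequality $(2\|e\|z)^{1/2}\le z/2+\|e\|$ now give
$$\|\phi_p(a,b)\|\le\tfrac12\|a_+b_+\|+\|e\|(1+2\|a_-\|+2\|b_-\|).$$
The upper bound follows. We also get $\|a_+b_+\|\le2\|e\|+(2+8\|e\|)\|\psi_p(a,b)\|$, which gives the lower bound. ∎

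From now on, $R(x)=1+\rho(x,F(x))$.

**Definition** (see [9]). We call $F$ an *$R_{01}$-function* if $\liminf\langle x^k,F(x^k)\rangle/\|x^k\|^2>0$ whenever
$$\|x^k\|\to\infty,\qquad\|x^k_-\|+\|F(x^k)_-\|=o(\|x^k\|).\tag{3.1}$$

**Theorem 3.3.** *Let $V$ be any Euclidean Jordan algebra, $F:V\to V$ any mapping, and $p>1$.*

(i) *All level sets of $\|\Psi_p\|$ are bounded if and only if $\|x^k_+F(x^k)_+\|\to\infty$ whenever $\|x^k\|\to\infty$ with $x^k_-$ and $F(x^k)_-$ bounded.*

(ii) *A bound $\|x\|\le c(1+\|\Psi_p(x)\|)$ holds on $V$ if and only if $\liminf\|x^k_+F(x^k)_+\|/\|x^k\|>0$ for every sequence satisfying (3.1).*

(iii) *Every $R_{01}$-function admits such a bound.*

*Proof.* By Proposition 3.2 we may replace $1+\|\Psi_p\|$ by $R$. Boundedness fails exactly when $R$ is bounded along some sequence tending to infinity. The linear bound fails exactly when $R(x^k)=o(\|x^k\|)$ along some sequence. Passing to subsequences gives (i) and (ii). For (iii), use
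$$\|e\|\,\|x_+y_+\|\ge\langle x_+,y_+\rangle\ge\langle x,y\rangle-\langle x_-,y_-\rangle$$
with $x=x^k$ and $y=F(x^k)$. Under (3.1), the right side is eventually at least a positive multiple of $\|x^k\|^2$. ∎

In the rest of this section, $V$ is the algebra of Example 2.2 and $F(x)=Mx+q$. We write $E=F(\mathbb R^n)$. Along a sequence or a curve, $f\lesssim g$ means $f=O(g)$, $f\ll g$ means $f=o(g)$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

The next lemma is of a standard kind; compare [11].

**Lemma 3.4.** *Let $P$ be a quadratic polynomial. If $P(w^k)=0$ and $(1+\|w^k\|)\|(Aw^k-b)_+\|\to0$, where the positive part is taken componentwise, then $P$ has a zero in the polyhedron $\{w:Aw\le b\}$.*

*Proof.* The polyhedron is nonempty, because the sum of the range of $A$ and the nonnegative orthant is closed. By Hoffman's bound [6], its distance from $w^k$ is $O(\|(Aw^k-b)_+\|)$. Hence $\inf|P|=0$ on it. If $P$ changes sign there, we are done. Otherwise we use the Frank–Wolfe theorem [5]: a quadratic polynomial bounded below on a nonempty polyhedron attains its infimum. ∎

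**Lemma 3.5.** *If $R$ has bounded level sets, $0\ne d\in\mathcal K\cap\ker M$ and $y\in E$, then $dy_+\ne0$. In particular, $E\cap(-\mathcal K)=\emptyset$ whenever such a $d$ exists.*

*Proof.* Let $y=F(x)$. For $z\ge0$ we have $F(x+zd)=y$, $(x+zd)_-=O(1)$ and $(x+zd)_+=zd+O(1)$. If $dy_+=0$, then $R$ is bounded on this ray. ∎

**Lemma 3.6.** *Let $x$ run through a sequence or a curve on which $T:=\|x\|\gg R:=R(x)$. Put $y=F(x)$, $\mu=\lambda_1(y)$, $u=-\lambda_2(x)$ and $v=-\lambda_2(y)$, so that $u_+,v_+\lesssim R$. Let $\xi$ be as in Example 2.2.*

(i) *If $\mu>0$, then $u_-\lesssim R/\mu$, $v_-\lesssim R/T$, and $\bar y+\|\bar y\|\xi=O((1+R/\mu)R/T)$.*

(ii) *If $\|y\|\gg R$, then $a=x+ue$ satisfies $Q(a)=0$ and $0<a_0\asymp T$. There is a positive $s\asymp\|y\|/T$ such that*
$$(sJ-M)a=q-uMe+ve+O(R/T),\qquad su_-,\ v_-\lesssim R/T.\tag{3.2}$$
*This remains true if $s$ is increased by $T^{-2}$.*

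*Proof.* (i) We have $\lambda_1(x)\asymp T$. Multiplication by $x_+$ has the eigenvector $c'=\frac12(1,-\xi)$, with eigenvalue $u_-$. Its eigenvalues on the orthogonal complement are at least $\lambda_1(x)/2$. Hence
$$y_+=\mu'c'+O(R/T),\qquad\mu'\ge0,\qquad\mu'u_-\lesssim R.$$
Comparing eigenvalues gives $\mu=\mu'+O(R/T)$ and $v_-\lesssim R/T$. It follows that $\mu u_-\lesssim R$. The last estimate follows from $\bar y=(1+v_+/\mu)\,\overline{y_+}$.

(ii) Now $\mu>0$ and $\mu\asymp\|y\|$, so (i) gives $\|\bar x\|\asymp T$ and $\|\bar y\|\asymp\mu$. Put $s=\|\bar y\|/\|\bar x\|$. Since $a=(\|\bar x\|,\bar x)$, we obtain $y+ve=(\|\bar y\|,\bar y)=sJa+O(R/T)$. This is (3.2). Finally, $T^{-2}a=O(R/T)$. ∎

When $sJ-M$ is invertible, we write
$$G=(sJ-M)^{-1},\quad g=Gq,\quad h_1=-GMe,\quad h_2=Ge,\qquad\text{so that}\quad h_1+sh_2=e.\tag{3.3}$$

We can now construct the extremal problems.

**Proposition 3.7.** *Let $n\ge9$ and $N=4\lceil n/2\rceil-6$. There is an affine $F$ on $\mathbb R^n$ such that $R$ has bounded level sets and $\|x\|\asymp R(x)^N$ along a curve tending to infinity.*

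*Proof.* The integer $t=N/2$ is odd, $t\ge7$, and $n-t\in\{2,3\}$. Choose $C$ so large that $\Pi(\tau)=\tau^{2t-2}-\tau^{2t-4}-\tau^3+C$ is positive on $\mathbb R$. For small $\eta>0$, the polynomial $\Pi-\eta\sum_{i=0}^{t-1}\tau^{2i}$ is nonnegative, hence a sum of squares. Thus $\Pi=\|S(1,\tau,\dots,\tau^{t-1})^T\|^2$ for an invertible $t\times t$ matrix $S$.

In $\mathbb R^{t+2}$ define
$$g=\big(\tau^t,\ \tau^{t-1},\ S(\tau,\dots,\tau^t)^T\big)=\sum_{i=1}^t\tau^iw_i,\qquad h=(\tau,\tau^2,0)=\tau e+\tau^2e'.$$
Then $w_1,\dots,w_t,e,e'$ is a basis, and
$$Q(g)=-\tau^5+C\tau^2,\qquad[g,h]=0,\qquad Q(h)=\tau^4-\tau^2.\tag{3.4}$$
Define $A$ by $Aw_i=w_{i+1}$ for $i<t$, $Ae=e'$ and $Aw_t=Ae'=0$. Put $M=J(I+A)$ and $q=Jw_1$. If $n=t+3$, append one coordinate on which $M$ is the identity and these vectors vanish.

For $s=1+1/\tau$ we have $G=\sum_{i\ge0}\tau^{i+1}A^iJ$ on $\mathbb R^{t+2}$. Hence $g=Gq$ and $h=h_2$. Also $GJw_i=\tau^{1-i}g+O(1)$ as $|\tau|\to\infty$. For every $\Delta$ it follows that
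$$G\Delta=\kappa g+O(\tau^2\|\Delta\|)\quad\text{with a scalar }\kappa=O(\|\Delta\|).\tag{3.5}$$

For large positive $\tau$, (3.4) gives a $z\sim\tau^{1/2}$ with $x=g+zh\in\partial\mathcal K$. Then $F(x)=sJx-ze$. In a common frame, $x$ and $F(x)$ have eigenvalues $(2x_0,0)$ and $(-z,2sx_0-z)$. Hence $R(x)\asymp\tau^{1/2}$ and $\|x\|\asymp\tau^t\asymp R(x)^N$.

Suppose now that $R$ is bounded along a sequence with $T=\|x\|\to\infty$. Since $M$ is invertible, Lemma 3.6(ii) applies with $s\asymp1$, and we may take $s\ne1$. We may also take $u\ge0$, by absorbing $u_-$ in the error term.

The only positive root of $\det(sJ-M)$ is $1$, and $\|a\|\to\infty$. Therefore $s=1+1/\tau$ with $|\tau|\to\infty$. By (3.2), (3.3) and (3.5),
$$a-ue=(1+o(1))g+zh+O(\tau^2/T),\qquad z=v-su=O(1).$$
Thus $a_0\sim\tau^t$. As $t$ is odd, $\tau\to+\infty$ and $T\asymp\tau^t$. Now (3.4) gives $Q(a-ue)\sim-\tau^5$. This contradicts $Q(a-ue)=2ua_0-u^2\ge0$. ∎

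For the upper bound we use the following standard facts of real algebraic geometry; see [2, 12].

* Minimum values of semialgebraic families of optimization problems are semialgebraic, and minimizers can be selected semialgebraically.
* A semialgebraic function of $\tau$ is given, for large $\tau$, by a convergent Puiseux series in $1/\tau$.
* The real convergent Puiseux series form a real closed field $\mathbb L$, ordered by eventual sign.

We write $\deg f$ for the largest exponent of $\tau$ in a scalar or vector series $f$, with $\deg0=-\infty$.

**Theorem 3.8.** *Let $F(x)=Mx+q$ on $\mathbb R^n$, with the cone $\mathcal K$, and let $p>1$. Suppose that all level sets of $\|\Psi_p\|$ are bounded. Then there is a constant $c$, depending only on $M$ and $q$, such that*
$$\|x\|\le c\,(1+\|\Psi_p(x)\|)^{3n+1}\qquad(x\in\mathbb R^n).$$
*If $n\ge9$, the exponent can be replaced by $N=4\lceil n/2\rceil-6$, and no smaller exponent is valid for all such $F$.*

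*Proof.* Optimality follows from Propositions 3.2 and 3.7.

The function $R$ is continuous and semialgebraic and has bounded level sets. Hence $\min_{\|x\|=T}R(x)\asymp T^\gamma$ for a rational $\gamma>0$. By Proposition 3.2 it suffices to bound $1/\gamma$, and we may assume $\gamma<1/4$. Let $x=x(T)$ be a semialgebraic curve of minimizers. We use the notation of Lemma 3.6.

**Step 1: $\|y\|\gg R$ on this curve.** Suppose instead that $\|y\|\lesssim R$. Then $\lim x/T$ is a nonzero element of $\mathcal K\cap\ker M$, so $E\cap(-\mathcal K)=\emptyset$. The pairs $(y,w)=(y,\|\bar y\|)$ have norm $O(R)$ and lie on the quadric $w^2=\|\bar y\|^2$.

The system $y\in E$, $w\ge0$, $y_0+w\le0$ has no solution on that quadric, and our pairs violate it by $\mu_+$. Lemma 3.4 therefore gives $\mu>0$ and $1/\mu\lesssim R$.

By Lemma 3.6(i), $u=O(R^2)$ and $\bar y+\|\bar y\|\xi=O(R^3/T)$. Since $Mx=O(R)$, we also have $M(1,\xi)=O(R^2/T)$. Our pairs thus violate the system
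$$y\in E,\qquad w\ge0,\qquad y_0\le w,\qquad M(w,-\bar y)=0$$
by $O(R^3/T)$. As $R^4/T\to0$, Lemma 3.4 gives an exact solution on the quadric. For this solution $\lambda_2(y)\le0$, and $\bar y\ne0$ because $y\notin-\mathcal K$. Then $d=(w,-\bar y)$ satisfies $dy_+=0$, contrary to Lemma 3.5.

**Step 2: reduction to one quadratic equation.** Lemma 3.6(ii) applies. The function $s$ is bounded and semialgebraic, and we may take it to be eventually nonconstant. Write $s=s_0\pm1/\tau$ and use $\tau\to+\infty$ as the parameter. Put $t=\deg T$ and $r=\deg R$. Then
$$\gamma=r/t,\qquad\deg s\in\{0,-1\},\qquad0<r<t+\deg s.$$

Let $k\le n$ be the order at $s_0$ of the nonzero polynomial $\det(sJ-M)$. By Cramer's rule and Jacobi's identity for minors, the entries and the $2\times2$ minors of $G$ are polynomials in $s$ divided by this determinant. For the minors, these polynomials have $s$-degree at most $n-2$. In particular,
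$$\text{the entries and the }2\times2\text{ minors of }G\text{ have }\deg\le k.\tag{3.6}$$

Let $h_3,h_4,\dots$ be the vectors $\pm e/s$ together with the columns of $\pm G$. The vectors $g$ and $h_j$ have only integer exponents. Say that $b\in\mathbb L^n$ has *type* $(t',r')$ if $b_0>0$, $\deg b_0=t'$, and
$$b=g+\sum_j\theta_jh_j,\qquad\theta_j\ge0,\qquad\deg\theta_j\le\begin{cases}r',&j\le2,\\r'-t',&j\ge3.\end{cases}\tag{3.7}$$
We call the part with $j\ge3$ the *tail*. By (3.2) and (3.3), $a$ has type $(t,r)$; fix such a representation. Hence $t\le n+r$. If $r\ge1$, then $1/\gamma\le n+1$ and we are done. So assume $0<r<1$.

The definition of $\gamma$ has the following consequence.

**(P)** *If $0\le r'<\gamma t'$ and $r'<t'+\deg s$, then $Q$ has a constant nonzero sign on the vectors of type $(t',r')$.*

These vectors form a convex set over $\mathbb L$, so it suffices to exclude $Q(b)=0$. Put $B=\tau^{r'-t'}$. By (3.3), we can write $b=g+u'h_1+v'h_2-G\Delta$ with $u'=\theta_1+O(B/s)$, $v'=\theta_2$ and $\Delta=O(B)$. For $x'=b-u'e$ this gives $F(x')-\Delta=sJb-v'e$.

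If $Q(b)=0$, then $x'$ and $F(x')-\Delta$ have eigenvalues $(2b_0-u',-u')$ and $(-v',2sb_0-v')$ in a common frame. Nonexpansiveness of the projection gives $R(x')\lesssim\tau^{r'}$, while $\|x'\|\asymp\tau^{t'}$. This contradicts $r'<\gamma t'$ and proves (P).

The condition $r'<t'+\deg s$ holds near $(t,r)$, and also whenever $r'<t'-1$. This covers every use of (P) below.

**Step 3: rescaling the exponent classes.** Choose $D$ such that $r$, $t$ and all exponents of the $\theta_j$ lie in $\frac1D\mathbb Z$. For a class $\nu\in\frac1D\mathbb Z/\mathbb Z$, let $a^\nu$ and $\theta_j^\nu$ collect the terms with exponents in $\nu$. Class indices and the symbol $\equiv$ are read modulo $1$.

For positive $\zeta_\nu\in\mathbb L$ with $\zeta_0=1$, put
$$a(\zeta)=\sum_\nu\zeta_\nu a^\nu=g+\sum_j\Big(\sum_\nu\zeta_\nu\theta_j^\nu\Big)h_j.$$
Below, $\varepsilon>0$ is a sufficiently small rational number, and $\deg\zeta_\nu\le\varepsilon$ always holds. The letter $\delta$ denotes positive constants independent of $\varepsilon$.

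We have $\deg a^t=\deg a^t_0=t$, and $\deg a^\nu<t$ for $\nu\not\equiv t$. Put $b^t=a^t$, and $b^\nu=a^\nu-(a_0^\nu/a_0^t)a^t$ for $\nu\not\equiv t$. The exponents of $b^\nu$ lie in $\nu$, and
$$a(\zeta)=(\zeta_t+O(\tau^{-\delta}))\,b^t+\sum_{\nu\not\equiv t}\zeta_\nu b^\nu.\tag{3.8}$$

A *weight* is a family of integers $\ell_\nu\in[-2,1]$ with $\ell_0=0$. We say that $\zeta$ has weight $\ell$ if $\deg\zeta_\nu=\varepsilon\ell_\nu$ for all $\nu$. Such a rescaling keeps the leading terms of $a_0$ and of each $\theta_j$ dominant. Hence $a(\zeta)$ has type
$$\big(t+\varepsilon\ell_t,\ \ r+\varepsilon\max\{\ell_r,\ell_t+\ell_{r-t}\}\big).$$
Call $\ell$ *improving* if $\max\{\ell_r,\ell_t+\ell_{r-t}\}<\gamma\ell_t$. Then (P) applies to this type. The weight $\ell^*$, equal to $-1$ on all nonzero classes, is improving. In particular $m=\max\deg[b^\nu,b^{\nu'}]$ is finite.

For $\nu\not\equiv t$, the vectors $b^\nu$ have first coordinate zero, so $[\cdot,\cdot]$ is the Euclidean product on them. The nonzero ones have distinct degrees. Thus at most one product among them has degree $m$, and it is a positive square $[b^\alpha,b^\alpha]$. The products $[b^t,b^\beta]$ have exponents in distinct classes, so at most one of them has degree $m$.

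Since $Q(a)=0$, both kinds occur, and their leading contributions cancel. Therefore, for a real $c_0>0$,
$$Q(a(\zeta))=c_0\tau^m\big(\zeta_\alpha^2-\zeta_t\zeta_\beta+O(\tau^{-\delta})\big),\qquad m\equiv2\alpha\equiv t+\beta.\tag{3.9}$$
Here $\alpha\not\equiv t$, and hence $\alpha\not\equiv\beta$.

Call a weight *balanced* if $2\ell_\alpha=\ell_t+\ell_\beta$. At least one of the classes $\alpha,t$ is nonzero. For a balanced weight, multiplying the corresponding $\zeta_\nu$ by positive constants makes (3.9) take both signs. By (P), **no balanced weight is improving**.

Suppose that $\alpha\not\equiv0$ and that $t,\beta$ are not both $\equiv0$. Take $\ell=-2$ on the nonzero classes other than $\alpha$, and $\ell_\alpha=(\ell_t+\ell_\beta)/2\le-1$. This weight is balanced and, since $\gamma<1/2$, improving. So only three cases remain:

* **(a)** $\alpha\equiv\frac12$ and $t\equiv\beta\equiv0$;
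* **(b)** $\alpha\equiv0$ and $t\equiv\beta\equiv\frac12$;
* **(c)** $\alpha\equiv0$ and $\beta\equiv-t\not\equiv t$.

In each case $m$ is an integer.

In (a) and (b), take $\ell=0$ on the classes $0,\frac12$ and $\ell=-1$ elsewhere. This balanced weight is improving unless $r=\frac12$.

In (c), let $\ell^\pm$ equal $1$ on the class $\pm t$ and $-1$ on the other nonzero classes. Both weights are balanced. The weight $\ell^-$ is improving unless $r\equiv-t$. Given $r\equiv-t$, the weight $\ell^+$ is improving unless $3t\equiv0$. Thus $r\in\{\frac13,\frac23\}$ and $t\equiv-r$.

In all cases $r\ge\frac13$, so $1/\gamma\le(n+r)/r\le3n+1$. This proves the first assertion.

**Step 4: removing the tail.** From now on assume that $n\ge9$ and $t>Nr$. We derive a contradiction. First,
$$2t>n+2r.\tag{3.10}$$
For $r\ge\frac12$ this follows from $N\ge n+4$. For $r=\frac13$, the integer $3t$ exceeds $N$ and is $2$ modulo $3$. So $3t\ge17$ for $n=9,10$, $3t\ge20$ for $n=11,12$, and $3t\ge2n-5$ for $n\ge13$. Each of these gives (3.10).

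Let $\omega$ be any tail whose coefficients have degree at most $r-t+\varepsilon$. Then $\omega=G\Delta+we$ with $\deg\Delta\le r-t+\varepsilon$ and $w=O(\tau^{-\delta})$. Write $\omega=\kappa a^t+\tilde\omega$ with $\tilde\omega_0=0$.

By (3.2), $\deg(G^{-1}a^\nu)\le r$ for every $\nu$. By (3.6), $\deg G\Delta\le n+r-t+\varepsilon$, and the $2\times2$ minors of $(a^t,G\Delta)$ have degree at most $n+2r-t+\varepsilon$. Since $a_0^t\tilde\omega=a_0^t\omega-\omega_0a^t$, (3.10) shows that $\kappa$ and $\tilde\omega$ are $O(\tau^{-\delta})$.

Now use (3.8), the bound $\deg b^\nu\le m/2$ for $\nu\not\equiv t$, and the identity $Q(\omega)=2\kappa[a^t,\omega]-\kappa^2Q(a^t)+Q(\tilde\omega)$. They give
$$Q(a(\zeta)+\omega)=Q(a(\zeta))+2\big(\zeta_t+O(\tau^{-\delta})\big)[a^t,\omega]+O(\tau^{m_+-\delta}).\tag{3.11}$$

Put $L=r-t+\max_{j\ge3}\deg[a^t,h_j]$. Then $L\equiv r$, so $L\ne m$. The vector $e/s$ shows that $L\ge r$.

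Suppose that $L>m$. Take $\zeta$ of weight $\ell^*$ and $\omega=\pm\tau^{r-t-\varepsilon}h_j$, with $j$ attaining the maximum. Adding $\omega$ preserves the type of $a(\zeta)$, and the middle term of (3.11) dominates. So $Q$ takes both signs, contrary to (P).

Hence $m>L>0$. Let $a^\circ(\zeta)$ be $a(\zeta)$ with its tail deleted. By (3.11), **formula (3.9) also holds for $a^\circ(\zeta)$**. For $\zeta$ of any weight, the deletion leaves the leading term of the vector unchanged.

This excludes (c). For the balanced weight $\ell^+$, the vectors $a^\circ(\zeta)$ have type $(t+\varepsilon,r-\varepsilon)$, and $Q$ takes both signs on them.

**Step 5: case (b).** In (a) and (b) we have $r=\frac12$ and $2t\ge N+1$. Since $3N\ge4n+2$,
$$t>7,\qquad2n+2-2t\le t-\tfrac12.\tag{3.12}$$
We need one more consequence of (P).

**(P′)** *If $t'\ge2$, no vector $b$ of type $(t',0)$ has $Q(b)\ge0$ and $\deg Q(b)\le t'$.*

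Otherwise $w=\|\bar b\|-b_0=Q(b)/(\|\bar b\|+b_0)$ is nonnegative and bounded. By (3.3), $b+we$ is then a zero of $Q$ of type $(t',0)$.

Assume (b). The entries of $a_0^tb^\alpha$ are minors of $(a^t,a^\alpha)$, so (3.6) gives $t+m/2\le n+1$. By (3.12), $m\le t-\frac12$.

Represent the classes by $\nu\in[0,1)$ and take $\zeta_\nu=(C/\tau)^\nu$, with $C$ a large constant. This replaces each monomial $\tau^{i+\nu}$, $i\in\mathbb Z$, by $C^\nu\tau^i$. It therefore keeps the signs of $a_0$ and the $\theta_j$ and rounds their degrees down to integers. Thus $a(\zeta)$ has type $(t-\frac12,0)$. By (3.9), $Q(a(\zeta))\sim c_0\tau^m$. This contradicts (P′).

**Step 6: case (a).** Here $t$ is an integer. The weight $\ell^*$ makes (3.9) negative. By (P),
$$Q<0\ \text{ on all vectors of type }(t,r')\text{ with }0\le r'<\tfrac12.\tag{3.13}$$

Take $\zeta_{1/2}=2$ and all other $\zeta_\nu=1$. Then $Q(a^\circ(\zeta))\sim3c_0\tau^m$. By (3.3) we can write $a^\circ(\zeta)=g+zh+we$, where $h\in\{h_1,h_2\}$ and $z,w\ge0$ have degree at most $\frac12$. Deleting $we$ does not decrease $Q$. Hence the polynomial
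$$f(Z)=Q(g+Zh)=f_0+f_1Z+f_2Z^2$$
satisfies $f(z)>0$ and $\deg f(z)\ge m\ge1$.

By (3.13), $\deg z=\frac12$. Since $g$ and $h$ have integer exponents, it follows that $g_0>0$, $\deg g=\deg g_0=t$ and $\deg h\le t-1$. Again by (3.13), $f(Z)<0$ whenever $Z\ge0$ and $\deg Z<\frac12$.

No single term of $f(z)$ can dominate the other two, since then $f(\tau^{-\varepsilon}z)$ would be positive for small $\varepsilon$. The term $f_1z$ is zero or has noninteger degree. Therefore
$$f_0<0<f_2,\qquad\deg f_0=\deg f_2+1,\qquad\deg f_1\le\deg f_2.$$

Write $h=\kappa g+\tilde h$ with $\tilde h_0=0$. Then $\deg\kappa\le-1$, and $\|\tilde h\|^2=f_2-\kappa f_1+\kappa^2f_0\sim f_2$. Let $i=\deg\tilde h$, which is an integer. The entries of $g_0\tilde h$ are minors of $(g,h)$, so (3.6) gives
$$\deg f_2=2i,\qquad\deg f_0=2i+1,\qquad i\ge0,\qquad t+i\le k\le n.\tag{3.14}$$
We finish with three claims.

*Claim 1: $s_0>0$.* Suppose that $s=1/\tau$. We have $g\in\mathcal K$, and $Mg=sJg-q$ has degree $t-1$. So $d=\lim\tau^{-t}g$ is a nonzero element of $\mathcal K\cap\ker M$. By Lemma 3.5, $E$ misses $-\mathcal K$, so the range of $M$ misses the interior of $\mathcal K$. Separation gives a nonzero $d'\in\mathcal K$ orthogonal to this range.

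It follows that $\langle Jd',g\rangle=\tau\langle d',q\rangle$, and so $\langle Jd',d\rangle=0$. Thus $d\in\partial\mathcal K$, and $d'$ is a positive multiple of $d$. In the orthogonal decomposition $g=\eta_1d+\eta_2Jd+g^\perp$ we therefore have $\eta_2=O(\tau)$. Since $g\in\mathcal K$, we get $\|g^\perp\|^2\lesssim\eta_1\eta_2\lesssim\tau^{t+1}$. Hence $t-1=\deg Mg\le(t+1)/2$, which contradicts $t>7$.

*Claim 2: $t$ is odd.* By Claim 1, the reflected parameter $2s_0-s$ is also positive and bounded, so (P) and (P′) hold for it. The corresponding vector $g$ is $g(-\tau)$. If $t$ were even, this vector would have type $(t,0)$. Moreover $Q(g(-\tau))=f_0(-\tau)$ would be positive, of degree $2i+1\le2n-2t+1\le t$, by (3.14) and (3.12). This contradicts (P′).

*Claim 3: $t\le n-2$.* For $i\ge2$ this is (3.14).

Let $i=0$. Then $Q(g)Q(h)-[g,h]^2=f_0f_2-f_1^2/4$ has degree $1$. By the Cauchy–Binet formula it is a signed sum of squares of minors of $(g,h)$. It therefore equals $\pi(s)/\det(sJ-M)^2$, where $\pi$ is a nonzero polynomial of $s$-degree at most $2n-4$. The order of $\pi$ at $s_0$ is $2k-1$. Hence $t\le k\le n-2$.

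Finally let $i=1$, and suppose that $t=n-1$. Then $k=n$, so $s_0$ is the only root of $\det(sJ-M)$. As a rational function of $s$, $Q(h)=f_2$ has a double pole at $s_0$ and no other pole, and it is $O(s^{-2})$ at infinity. Thus $Q(h)=c_1(s-s_0)^{-2}$ with $c_1>0$. But if $h=h_1$, then $h=e$ at $s=0$, and $Q(e)=-1$. If $h=h_2$, then $s^2Q(h)\to Q(e)=-1$ as $s\to\infty$. Both are impossible.

By Claims 2 and 3, $t$ is an odd integer not exceeding $n-2$. Hence $t\le N/2=Nr$, contrary to our assumption. Therefore $1/\gamma\le N$. ∎

**Remark.** By Theorem 3.3(iii), the mappings of Proposition 3.7 are not $R_{01}$-functions. So even among affine mappings, the condition in Theorem 3.3(i) is strictly weaker than the hypothesis of [9, Theorem 3.10].

## 4. Concluding Remarks

On every symmetric cone, boundedness of the level sets of $\|\Psi_p\|$ and the admissible exponents for their radius do not depend on $p$. For an affine SOCCP on a single cone with bounded level sets, the worst exponent is $4\lceil n/2\rceil-6$ when $n\ge9$. For $n\le8$ we have proved only the upper bound $3n+1$. We have not determined the optimal exponents for products of second-order cones or for semidefinite cones, where the reduction to a pencil in one parameter is not available.
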